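# The Optimality Gap of Coordinate Descent for Sparse Gaussian Bayesian Networks: A Sharp Lower Bound for Every Super-Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Küçükyavuz, Shojaie, and Taeb minimize the $\ell_0$-penalized Gaussian likelihood by coordinate descent inside a super-structure of allowed edges. They ask whether their rate and sample size requirement can be improved. We answer this, up to logarithmic factors, for sparse and well-conditioned networks. Suppose there are $m$ nodes, the covariance has condition number at most $\kappa$, and balls of radius $r$ in the moral graph have $O(k^r)$ nodes. Put
$$\alpha=\frac{2}{\log k}\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
We construct networks on which *every* undirected super-structure of degree $\Delta\ll m/\log^2m$ leaves an optimality gap of order $m\Delta^{-\alpha}$, however large the sample. This happens on faithful models, with the default initialization and the recommended ordering. With penalty $\lambda^2$ and no limit on the degree, the worst-case gap is $m\min\{\lambda^{2\alpha/(1+\alpha)},m\lambda^2\}$. We prove matching upper bounds in both cases. There is a phase transition at $\alpha=1$: a vanishing gap requires, and can be obtained with, degree $m^{\min(1,1/\alpha)}$ and sample size $m^{1+\min(1,1/\alpha)}$.

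## 1. Introduction

A Bayesian network describes a joint distribution through a directed acyclic graph (DAG). For linear Gaussian models, the DAG that minimizes the $\ell_0$-penalized negative log-likelihood is a statistically sound estimate (van de Geer and Bühlmann, 2013), but it is expensive to compute. Coordinate descent is a popular substitute (Fu and Zhou, 2013; Aragam and Zhou, 2015). To scale, it is often confined to a sparse *super-structure*, such as an estimate of the moral graph.

Xu et al. (2025) gave the first optimality guarantee for such a method. Their theorem concerns any update ordering, any initialization, and any super-structure that contains the true edges. It bounds the distance to the optimal objective value by $O(d_{\max}m^2\sqrt{\log m/n})$ once $n/\log n\gtrsim m^2\log m$, where $d_{\max}$ is the degree of the super-structure. They leave open whether the rate and the sample size can be improved. Their proof implicitly uses a complete super-structure, and the statement fails otherwise (Example 1). One must therefore also ask how dense a super-structure has to be.

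Three lines of earlier work bear on these questions. The first exhibits failures of local search. Nandy et al. (2018) show that greedy equivalence search can be inconsistent when restricted to the conditional independence graph. Zhou and Chang (2023) give local modes caused by degree constraints, and Zhang et al. (2017) construct poor local minima in sparse regression. The second line links DAGs to Cholesky factors (Raskutti and Uhler, 2018). The exact fill of a factor is described by paths (Rose et al., 1976). Polynomial approximation bounds the decay of inverses and their factors (Demko et al., 1984; Benzi and Tůma, 2000), and well-chosen orderings give accurate sparse factors (Schäfer et al., 2021). The third line learns the DAG from few samples under conditions on the noise variances (Chen et al., 2019; Gao et al., 2022; Shin et al., 2026). To our knowledge, no earlier work bounds the optimality gap from below for all super-structures of a given size.

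**Contributions:** Our main result is such a lower bound, with the exact exponent (Theorem 5). It holds even if the super-structure is chosen with knowledge of the data and the true model. The example consists of two copies of the butterfly graph of the fast Walsh–Hadamard transform, weakly coupled at their sinks. A sparse representation of the coupled model must reverse edges inside the butterflies, and coordinate descent cannot do so.

We complement this with an upper bound for all coordinate-wise minima (Theorem 8). Together, the two bounds locate a phase transition (Corollary 10). When $\alpha\le1$, the exponent in the requirement $n\gtrsim m^2$ cannot be lowered, even for networks of bounded degree. When $\alpha>1$, it can be lowered to exactly $1+1/\alpha$. Finally, we show that the full procedure recommended by Xu et al. falls into our trap (Theorem 11).

## 2. Problem Setup

Let $V=\{1,\dots,m\}$ and $X=B^{\star\top}X+\epsilon$. Here $\epsilon\sim\mathcal N(0,\Omega^\star)$, the matrix $\Omega^\star$ is diagonal and positive definite, and the support $E^\star$ of $B^\star$ is a DAG. Write $\Sigma^\star$ for the covariance of $X$ and $\Gamma^\star=(I-B^\star)\Omega^{\star-1/2}$. The precision matrix is then $\Theta^\star=\Gamma^\star\Gamma^{\star\top}$. The *moral graph* joins two nodes if they are adjacent or share a child. It contains the off-diagonal support of $\Theta^\star$, and $\operatorname{dist}$ denotes its graph distance.

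Let $\hat\Sigma$ be the second-moment matrix of $n$ independent observations. Let $D(\Gamma)$ be the off-diagonal support of $\Gamma$. We call $\Gamma$ *feasible* if its diagonal is positive and $D(\Gamma)$ is a DAG. The objective is
$$f(\Gamma)=L_n(\Gamma)+\lambda^2|D(\Gamma)|,\qquad L_n(\Gamma)=\sum_v\big(-2\log\Gamma_{vv}+\Gamma_{\cdot v}^\top\hat\Sigma\,\Gamma_{\cdot v}\big).$$
It is a sum of terms $f_v(\Gamma_{\cdot v})$, one for each column. We write $\operatorname{gap}(\Gamma)$ for $f(\Gamma)$ minus the minimum of $f$ over all feasible matrices.

**Definition 1** (Super-structure and coordinate-wise minimum). A *super-structure* is a symmetric set $E_{\rm super}\supseteq E^\star$ of pairs of distinct nodes. Its maximum degree is $d_{\max}$. A feasible $\Gamma$ with $D(\Gamma)\subseteq E_{\rm super}$ is a *coordinate-wise (CW) minimum* if no change of one entry that preserves these two properties lowers $f$.

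We refer to Algorithm 1 of Xu et al. as CD. Each *loop* of CD visits the rows in an input ordering. In row $u$, it first minimizes over $\Gamma_{uu}$. Then, for each $(u,v)\in E_{\rm super}$ that would not close a cycle, it computes
$$\phi=-\sum_{w\ne u}\hat\Sigma_{uw}\Gamma_{wv}\big/\hat\Sigma_{uu}.\tag{1}$$
It sets $\Gamma_{uv}=\phi$ if $\hat\Sigma_{uu}\phi^2\ge\lambda^2$, and $\Gamma_{uv}=0$ otherwise. An update may be followed by a *spacer step* (Hazimeh and Mazumder, 2020), which minimizes $L_n$ over each nonzero entry in turn. No update increases $f$.

**Definition 2** (Model class). For real $k\ge2$ and $\kappa>1$, the class $\mathcal M_m(k,\kappa)$ consists of the models on $m$ nodes for which $\Sigma^\star$ has condition number at most $\kappa$ and
$$s_r:=\max_v|\{u:\operatorname{dist}(u,v)\le r\}|\le48k^r\quad\text{for all }r\ge0.$$

Any larger constant could replace 48. A moral graph of maximum degree $d\ge3$ satisfies the growth condition with $k=d-1$. We set
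$$q=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \alpha=\frac{2\log(1/q)}{\log k},\qquad\text{so that}\quad q^2=k^{-\alpha}.$$
Multiplying $X$ by a scalar does not change the gaps of CW minima. We therefore assume that the spectrum of $\Theta^\star$ lies in $I_q=[(1-q)^2,(1+q)^2]$. The positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $k$ and $\kappa$. Unmarked norms are Euclidean or spectral.

**Example 1.** Let $1\to2\to3$ be a chain with unit variances and adjacent correlations $\rho\neq0$. Let $E_{\rm super}$ be its moral graph, and let $n\to\infty$ and $\lambda\to0$. The fitted DAG $1\to2\leftarrow3$ is a CW minimum with probability tending to one, because its coefficients have nonzero limits and no edge can be added. Its gap tends to $-\log(1-\rho^4)>0$.

This contradicts the optimality theorem in Section 4.2 of Xu et al. as stated. Their proof infers that an absent edge which closes no cycle must have failed the threshold test. That inference is valid only for pairs in $E_{\rm super}$. In Example 1, allowing one more pair solves the problem. We next build networks for which no sparse enlargement does.

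## 3. A Hard Network for Coordinate Descent

### 3.1 The likelihood cost of omitted edges

For a DAG $D$, let
$$K(D)=\sum_v\log\operatorname{Var}(X_v\mid X_{\mathrm{pa}_D(v)})-\log\det\Sigma^\star .$$
This is the excess population loss of the best model on $D$.

Fix an ordering $\prec$ of $V$. For a node $v$, put $P=\{u:u\prec v\}$ and $Q=V\setminus P$. Since $\mathbb E[X_Q\mid X_P]=-(\Theta^\star_{QQ})^{-1}\Theta^\star_{QP}X_P$, the regression coefficients of $X_v$ on $X_P$ are
$$\beta_{\cdot v}=-\Theta^\star_{PQ}(\Theta^\star_{QQ})^{-1}e_v.\tag{2}$$
The first lemma is the argument of Demko et al. (1984).

**Lemma 1.** *Let $A$ be a symmetric matrix indexed by a subset of $V$. Suppose its spectrum lies in $I_q$ and $A_{uw}=0$ whenever $\operatorname{dist}(u,w)>1$. Then $A^{-1}=\sum_{j\ge0}A^{[j]}$, where $\|A^{[j]}\|\le2q^j/(1-q^2)$ and $A^{[j]}_{uw}=0$ whenever $\operatorname{dist}(u,w)>j$.*

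**Proof.** Write $A=(1+q^2)I-2qY$ with $\|Y\|\le1$. The generating function of the Chebyshev polynomials gives $(1-q^2)A^{-1}=I+2\sum_{j\ge1}q^jT_j(Y)$. The polynomial $T_j$ has degree $j$, and $\|T_j(Y)\|\le1$. ∎

**Lemma 2.** *Consider any model in $\mathcal M_m(k,\kappa)$ and any ordering.*

1. *For all $v$ and $r\ge 0$, we have $\sum_{u\prec v:\ \operatorname{dist}(u,v)>r}\beta_{uv}^2\lesssim q^{2r}$.*
2. *If the ordering is topological for $D$, then $K(D)\asymp\sum_{u\prec v,\ (u,v)\notin D}\beta_{uv}^2$.*

**Proof.** By interlacing, Lemma 1 applies to $\Theta^\star_{QQ}$. In (2), only the terms with $j\ge r$ reach nodes at distance greater than $r$. This proves part 1.

For part 2, note that $\log\det\Sigma^\star$ is the sum over $v$ of $\log\operatorname{Var}(X_v\mid X_P)$. With $S=\mathrm{pa}_D(v)$,
$$\operatorname{Var}(X_v\mid X_S)-\operatorname{Var}(X_v\mid X_P)=\min_{\operatorname{supp}b\subseteq S}(b-\beta_{\cdot v})^\top\Sigma^\star_{PP}(b-\beta_{\cdot v})\asymp\sum_{u\in P\setminus S}\beta_{uv}^2 .$$
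Both variances lie between the extreme eigenvalues of $\Sigma^\star$, so the difference of their logarithms has the same order. ∎

### 3.2 Full description of the network

Fix an integer $h\ge2$. For $i=1,\dots,h$, let $k_i=2^{\lfloor i\log_2k\rfloor-\lfloor(i-1)\log_2k\rfloor}$, and put $N=\prod_ik_i$. Then $2\le k_i\le2k$ and $k^h/2<N\le k^h$. On a first reading, one may take $k=k_i=2$.

The network has *layers* $t=1,\dots,2h$. Each layer has $N$ nodes, indexed by strings whose $i$th digit takes $k_i$ values. *Link* $t$ lies between layers $t$ and $t+1$ and acts on the digit $i\equiv t\pmod h$. Let $H_t$ be the $N\times N$ matrix that applies the normalized Sylvester–Hadamard matrix of order $k_i$ to this digit and leaves the others fixed. It is symmetric and orthogonal, and its nonzero entries are $\pm k_i^{-1/2}$.

Layers $1,\dots,h$ form the *left arm*, and the remaining layers form the *right arm*. Let $B_0$ have the block $qH_t$ in position $(t,t+1)$ for $t<h$, and in position $(t+1,t)$ for $t>h$. Its support $D_0$ is a DAG in which both arms point toward the middle. Let $W$ have the block $H_h$ in positions $(h,h+1)$ and $(h+1,h)$. All other blocks are zero. Define
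$$\Gamma_0=I-B_0,\qquad\Theta_0=\Gamma_0\Gamma_0^\top,\qquad\Theta^\star=\Theta_0-\eta W,\qquad\eta=c_0h^{-5/2},\tag{3}$$
where $c_0\in(0,q(1-q)]$ is a sufficiently small constant.

For $m\ge2hN$, we take $\lfloor m/(2hN)\rfloor\ge m/(4hN)$ independent copies and add isolated standard Gaussian nodes to reach $m$. We keep the same symbols for the resulting matrices and graphs.

**Proposition 3.** *The matrix $\Theta^\star$ is the precision matrix of a model in $\mathcal M_m(k,\kappa)$ whose DAG directs every link from left to right. Its spectrum lies in the interior of $I_q$, and that of $\Theta_0$ lies in $I_q$.*

**Proof.** It suffices to consider one copy. The matrix $\Theta^\star$ is block tridiagonal. Its diagonal blocks are $(1+q^2)I$, except in layers $h$ and $h+1$, where they are $I$. Its off-diagonal blocks are $-qH_t$, except for the middle block $-\eta H_h$.

Let $R$ be block diagonal with $R_1=I$ and $R_{t+1}=R_tH_t$. Then $R\Theta^\star R^\top=J\otimes I_N$, where $J$ is the tridiagonal matrix of these scalar coefficients. For $0\le\eta\le q(1-q)$, every Gershgorin interval of $J$ lies in $I_q$. For $\eta>0$, the matrix $J$ is irreducible, so an eigenvalue on the boundary of its Gershgorin set must lie on the boundary of every disc (Taussky's theorem). The first disc avoids the endpoints of $I_q$. This proves the spectral claims.

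Write $J=UU^\top$ with $U$ upper bidiagonal and with positive diagonal. Its superdiagonal entries are nonzero. The matrix $\Gamma^\star=R^\top(U\otimes I_N)R$ has diagonal blocks $U_{tt}I$ and superdiagonal blocks $U_{t,t+1}H_t$. It defines the required model.

It remains to bound $s_r$. Say that a moral edge *uses* link $t$ if it joins layers $t$ and $t+1$, or joins two nodes of layer $t$. Such an edge changes only the digit of link $t$. The digits of any $j$ consecutive links take at most $2k^j$ joint values.

Consider a walk of length at most $r$ from a given node to a layer $j$ steps away. It uses the $j$ intervening links, together with $a\ge0$ further links on their left and $b\ge0$ on their right. Each further link is crossed twice, except possibly the rightmost one, which is used at least once. Hence $j+2a+(2b-1)_+\le r$. Given $(j,a,b)$, there are at most two choices of final layer and $2k^{j+a+b}$ choices of final string. Summing first over $j$ gives
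$$s_r\le8k^r\sum_{a\ge0}k^{-a}\sum_{b\ge0}k^{b-(2b-1)_+}\le48k^r.\qquad∎$$

Call a DAG $D$ *inward* if $D\cup D_0$ is acyclic. The true DAG has at most $2km$ edges. In contrast, every inward DAG is dense or fits poorly.

**Proposition 4.** *Every inward DAG with at most $mN/(16h)$ edges satisfies $K(D)\gtrsim mq^{2h}h^{-6}$.*

**Proof.** Fix a topological ordering of $D\cup D_0$. We show that many of the coefficients (2) are large.

A *monotone path* visits consecutive layers once each, along nonzero entries of the matrices $H_t$. Any $h$ consecutive links act on different digits. Thus two nodes of one copy that are $h$ layers apart are joined by exactly one monotone path, and the product of the entries along it is $\pm N^{-1/2}$. Such nodes lie in opposite arms. Call the pair *exposed* if both nodes precede all interior nodes of this path. This is the fill condition of Rose et al. (1976).

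**Step 1: there are at least $mN/(4h)$ exposed pairs.** Consider a monotone path through all $2h$ layers. Along each arm, the ordering increases toward the middle. The last $h-1$ nodes of the path in the ordering are therefore its $i$ innermost left nodes and its $j$ innermost right nodes, for some $i,j\ge0$ with $i+j=h-1$. Its nodes in layers $h-i$ and $h+1+j$ form an exposed pair.

Now draw such a path uniformly at random within one copy. For each $t\le h$, its nodes in layers $t$ and $t+h$ are uniform over the $N^2$ possibilities. Every path contains an exposed pair, so each copy has at least $N^2$ of them.

**Step 2: expansion in $\eta$.** Fix $v$, with $P$ and $Q$ as in (2). Put $G=(\Theta^\star_{QQ})^{-1}$, $G_0=(\Theta_{0,QQ})^{-1}$, and $\bar W=W_{QQ}$. Applying the identity $G=G_0+\eta G_0\bar WG$ to (2) gives $\beta_{\cdot v}=\beta^0+\eta\beta^1+\eta^2\rho$, where
$$\begin{aligned}
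\beta^0&=-\Theta_{0,PQ}G_0e_v,\\
\beta^1&=W_{PQ}G_0e_v-\Theta_{0,PQ}G_0\bar WG_0e_v,\\
\rho&=W_{PQ}G_0\bar WGe_v-\Theta_{0,PQ}G_0\bar WG_0\bar WGe_v .
\end{aligned}$$

Let $\Pi=\Gamma_0^{-1}=\sum_{j\ge0}B_0^j$. No edge of $D_0$ goes from $Q$ to $P$, so $\Gamma_{0,QP}=0$ and $\Pi_{QP}=0$. It follows that
$$G_0=\Pi_{QQ}^\top\Pi_{QQ},\qquad\Theta_{0,PQ}G_0=-B_{0,PQ}\Pi_{QQ}.$$
Since $v$ is the first node of $Q$, we also have $\Pi_{QQ}e_v=e_v$. With $Z=\Pi W\Pi^\top$, we obtain, for $u\in P$,
$$\beta^0_u=(B_0)_{uv},\qquad\beta^1_u=(W\Pi^\top)_{uv}+\sum_{w\in Q}(B_0)_{uw}Z_{wv}.\tag{4}$$
If $w$ and $v$ lie in opposite arms and are $j$ layers apart, then $Z_{wv}$ is $q^{j-1}$ times the sum, over monotone paths between them, of the products of the entries of the $H_t$.

Suppose $u\prec v$ is an exposed pair. Then $\beta_u^0=0$. If $u$ lies in layer $h$ or $h+1$, it has no children in $D_0$, and (4) gives $\beta^1_u=Z_{uv}$. Otherwise, the first term of $\beta^1_u$ vanishes. Only the child of $u$ on the path to $v$ can contribute to the sum, and this child belongs to $Q$ because the pair is exposed. Again $\beta^1_u=Z_{uv}$. In both cases,
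$$|\beta_u^1|=q^{h-1}N^{-1/2}.\tag{5}$$

**Step 3: the remainder.** Each term of $\rho$ has at most three inverses, which we expand by Lemma 1. It has at most three other matrix factors, each of norm at most 4 and supported on pairs at distance at most one. Only terms whose expansion indices sum to at least $h-3$ reach distance $h$. Therefore
$$\Big(\sum_{u:\operatorname{dist}(u,v)\ge h}\rho_u^2\Big)^{1/2}\le C\sum_{j\ge(h-3)_+}(j+1)^2q^j\le C_1h^2q^h,$$
where $C_1$ does not depend on $c_0$.

Exposed pairs are at distance at least $h$. Summing over $v$, the number of exposed pairs with $\eta|\rho_u|>\frac12q^{h-1}N^{-1/2}$ is at most
$$4C_1^2\eta^2h^4mN=4C_1^2c_0^2\,mN/h\le mN/(8h)$$
for small $c_0$. By Step 1 and (5), at least $mN/(8h)$ pairs satisfy $\beta_{uv}^2\ge\eta^2q^{2h-2}/(4N)$. At least $mN/(16h)$ of them are absent from $D$. Part 2 of Lemma 2 completes the proof. ∎

## 4. Lower Bounds and Optimality Guarantees

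Fix $\delta\in(0,1/2]$ and let $\tau=\log(m/\delta)/n$. Our finite-sample results use the following assumption. The constant $C_0=C_0(k,\kappa)$ is sufficiently large, and the other constants do not depend on it.

**Assumption 1** (Sample size and penalty). We have $n\ge C_0(m+\log(1/\delta))$ and $C_0\tau\le\lambda^2\le1/C_0$.

### 4.1 Lower bound

Let $\psi(\Delta)=\Delta^{-\alpha}(\log\Delta)^{-6-\alpha}$.

**Theorem 5** (Lower bound for every super-structure). *Let $2\le\Delta\le cm/\log^2m$. There is a model in $\mathcal M_m(k,\kappa)$ for which, under Assumption 1, the following holds with probability at least $1-\delta$. Every super-structure has a CW minimum $\hat\Gamma$ such that:*

1. *$\operatorname{gap}(\hat\Gamma)\ge cm\min\{\psi(\Delta),\Delta\lambda^2\}-Cm\lambda^2$;*
2. *if $d_{\max}\le\Delta$, then $\operatorname{gap}(\hat\Gamma)\ge cm\,\psi(\Delta)-Cm\lambda^2$.*

*The same bounds hold for all iterates of CD started at $\Gamma_0$, with any input ordering.*

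One event serves all super-structures, so they may depend on the data. The proof uses two lemmas. The first controls sampling error uniformly over DAGs, in the spirit of van de Geer and Bühlmann (2013). Its proof is in Appendix A. Let
$$\hat K(D)=\min\{L_n(\Gamma):\Gamma\text{ feasible},\ D(\Gamma)\subseteq D\}-L_n(\Gamma^\star).$$

**Lemma 6.** *For any model in $\mathcal M_m(k,\kappa)$, under Assumption 1, the following hold with probability at least $1-\delta$:*

1. *$\|\hat\Sigma-\Sigma^\star\|\le C/\sqrt{C_0}$, and $\|(\hat\Sigma-\Sigma^\star)_{UU}\|\le C\sqrt{|U|\tau}$ for all $U\subseteq V$;*
2. *$|\hat K(D)-K(D)|\le\frac12K(D)+\frac12\lambda^2(m+|D|)$ for all DAGs $D$.*

The second lemma describes the trap in model (3). Put $\Sigma_0=\Theta_0^{-1}$ and $\theta=q^2/(8k)\le1/16$, and consider the condition
$$(1-\theta/8)\Sigma_0\preceq\hat\Sigma\preceq(1+\theta/8)\Sigma_0.\tag{6}$$
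Since $\|\Sigma^\star-\Sigma_0\|\lesssim\eta$, we can choose $c_0$ so that $\Sigma^\star$ satisfies (6) with $\theta/16$ in place of $\theta/8$. Then (6) holds on the event of Lemma 6. Define
$$\mathcal T=\{\Gamma\text{ feasible}:\ D(\Gamma)\supseteq D_0,\ \ f_v(\Gamma_{\cdot v})\le1+\theta/2\text{ for all }v\}.$$

**Lemma 7.** *Suppose (6) holds and $\lambda^2\le\theta/(8k)$. Then $\Gamma_0\in\mathcal T$. Moreover, if $\Gamma\in\mathcal T$ and a feasible $\Gamma'$ with $f(\Gamma')\le f(\Gamma)$ differs from $\Gamma$ in one column only, then $\Gamma'\in\mathcal T$.*

**Proof of Lemma 7.** Let $\gamma^0$ be column $v$ of $\Gamma_0$. Since $\gamma^{0\top}\Sigma_0\gamma^0=1$, we have $f_v(\gamma^0)\le1+\theta/8+2k\lambda^2\le1+\theta/2$.

Suppose $\gamma$ vanishes on the proper descendants of $v$ in $D_0$, and also on some parent of $v$ in $D_0$. Under $\Sigma_0$, the noise variable $\gamma^{0\top}X$ is independent of the non-descendants of $v$. Also $\Sigma_0\succeq I/4$, and the nonzero entries of $B_0$ have squares at least $q^2/(2k)$. Hence
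$$\gamma^\top\Sigma_0\gamma=\gamma_v^2+(\gamma-\gamma_v\gamma^0)^\top\Sigma_0(\gamma-\gamma_v\gamma^0)\ge(1+\theta)\gamma_v^2 .$$
By (6),
$$\gamma^\top\hat\Sigma\gamma\ge(1+3\theta/4)\gamma_v^2.\tag{7}$$
Minimizing over $\gamma_v>0$ gives $f_v(\gamma)\ge1+\log(1+3\theta/4)>1+\theta/2$.

Now let $\gamma$ be the changed column of $\Gamma'$, say column $v$. All paths of $D_0$ that leave $v$ are still present, so acyclicity forces $\gamma$ to vanish on the proper descendants of $v$. As $f_v(\gamma)\le1+\theta/2$, it cannot vanish on a parent of $v$ in $D_0$. ∎

**Proof of Theorem 5.** Use model (3) with the least $h\ge2$ such that $k^h\ge32h\Delta$. Then $h\lesssim\log\Delta$ and $k^h\lesssim\Delta\log\Delta$. Thus $2hN\le m$ if $c$ is small. Also $N/(16h)\ge\Delta$ and $q^{2h}=k^{-\alpha h}$. Proposition 4 yields
$$K(D)\gtrsim m\psi(\Delta)\quad\text{for every inward }D\text{ with }|D|\le m\Delta.\tag{8}$$

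Work on the event of Lemma 6. Every feasible $\Gamma$ with $D=D(\Gamma)$ satisfies
$$f(\Gamma)-L_n(\Gamma^\star)\ge\hat K(D)+\lambda^2|D|\ge\tfrac12K(D)+\tfrac12\lambda^2|D|-\tfrac12\lambda^2m.\tag{9}$$
The optimal value is at most $f(\Gamma^\star)\le L_n(\Gamma^\star)+2km\lambda^2$.

If $\Gamma\in\mathcal T$, then $D$ is inward. Either (8) applies or $|D|>m\Delta$, and (9) gives the first bound. If $D\subseteq E_{\rm super}$ and $d_{\max}\le\Delta$, then (8) always applies, which gives the second. By Lemma 7, all iterates started at $\Gamma_0$ lie in $\mathcal T$.

It remains to find a CW minimum in $\mathcal T'=\{\Gamma\in\mathcal T:D(\Gamma)\subseteq E_{\rm super}\}$. This set contains $\Gamma_0$, because $E_{\rm super}$ is symmetric. Given a member of $\mathcal T'$, minimize $L_n$ over its support, one column at a time. This does not increase $f$, and by Lemma 7 it does not leave $\mathcal T'$. By strict convexity, only finitely many matrices can result. Hence $f$ attains its minimum on $\mathcal T'$. By Lemma 7, a minimizer is a CW minimum. ∎

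### 4.2 A matching optimality guarantee

**Theorem 8.** *Consider any model in $\mathcal M_m(k,\kappa)$ and suppose Assumption 1 holds. With probability at least $1-\delta$, the following is true for all integers $r\ge0$. If $E_{\rm super}$ contains all pairs of distinct nodes at distance at most $r$, then every CW minimum satisfies*
$$\operatorname{gap}(\hat\Gamma)\lesssim m\,(q^{2r}+s_r\lambda^2).$$

The proof combines Lemma 2 with the usual way of bounding the support of a local solution in nonconvex regression; compare Zhang and Zhang (2012).

**Proof.** Work on the event of Lemma 6, on which all eigenvalues of $\hat\Sigma$ are of order one. Fix a topological ordering of $D=D(\hat\Gamma)$ and a node $v$. Let $P$ be its predecessors, $S$ its parents, and $T=\{u\in P:\operatorname{dist}(u,v)\le r\}$. Put $\gamma=\hat\Gamma_{\cdot v}$ and $g=\hat\Sigma\gamma$.

Edges from $T$ to $v$ are allowed and close no cycle. Coordinate-wise optimality therefore gives
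$$\gamma_vg_v=1,\qquad g_u=0\ \text{ and }\ \hat\Sigma_{uu}\gamma_u^2\ge\lambda^2\quad(u\in S),\qquad g_u^2\le\lambda^2\hat\Sigma_{uu}\quad(u\in T).$$
Thus $\gamma^\top\hat\Sigma\gamma=1$, so $\|\gamma\|\lesssim1$ and $\gamma_v=1/g_v\gtrsim1$. Write $w=\gamma/\gamma_v=e_v-b$. Then $\|w\|\lesssim1$, and $|b_u|\gtrsim\lambda$ on $S$.

Let $x=\beta_{\cdot v}-b\in\mathbb R^P$ and $U=S\cup T$. The normal equations give $(\Sigma^\star w)_P=\Sigma^\star_{PP}x$. Since $w$ is supported on $U\cup\{v\}$, part 1 of Lemma 6 implies
$$\|(\Sigma^\star_{PP}x)_U\|\lesssim\lambda\sqrt{s_r}+\sqrt{(|S|+s_r)\tau}.$$
On $P\setminus U$, the vector $x$ equals $\beta_{\cdot v}$, so $\|x_{P\setminus U}\|\lesssim q^r$ by Lemma 2. Splitting $x^\top\Sigma^\star_{PP}x$ over $U$ and $P\setminus U$, we get
$$\|x\|^2\lesssim\|x\|\Big(\lambda\sqrt{s_r}+\sqrt{(|S|+s_r)\tau}+q^r\Big).$$
Moreover,
$$\lambda^2|S|\lesssim\lambda^2s_r+\|b_{S\setminus T}\|^2\lesssim\lambda^2s_r+\|x\|^2+q^{2r}.$$
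Together, these give $\|x\|^2+\lambda^2|S|\lesssim q^{2r}+s_r\lambda^2+|S|\tau$. Since $\tau\le\lambda^2/C_0$, the last term can be absorbed on the left.

We have $x=\beta_{\cdot v}$ on $P\setminus S$. Summing over $v$ and applying part 2 of Lemma 2 yields
$$K(D)+\lambda^2|D|\lesssim m(q^{2r}+s_r\lambda^2).$$
By stationarity and convexity, $\hat\Gamma$ minimizes $L_n$ over its support. Part 2 of Lemma 6 then gives $f(\hat\Gamma)-L_n(\Gamma^\star)\lesssim m(q^{2r}+s_r\lambda^2)$. Inequality (9) holds for every model in the class, and shows that the optimal value is at least $L_n(\Gamma^\star)-\lambda^2m/2$. ∎

### 4.3 On the density and sample size needed for optimality

We say that a family of super-structures has *rate* $R$ if the following two statements hold, each with probability at least $1-\delta$.

- For every model in $\mathcal M_m(k,\kappa)$, some member of the family makes the gaps of all CW minima $\lesssim R$.
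- For some model in $\mathcal M_m(k,\kappa)$, every member has a CW minimum with gap $\gtrsim R/(\log m)^{8+\alpha}$.

**Corollary 9.** *Suppose Assumption 1 holds and $m\ge C$.*

1. *For $48k\le\Delta\le cm/\log^2m$, the super-structures with $d_{\max}\le\Delta$ have rate $m(\Delta^{-\alpha}+\lambda^{2\alpha/(1+\alpha)})$. A power of the moral graph attains it.*
2. *The family of all super-structures has rate $m\min\{\lambda^{2\alpha/(1+\alpha)},m\lambda^2\}$. The complete graph attains it.*

**Proof.** Let $\Delta_*=\lambda^{-2/(1+\alpha)}$, so that $\Delta_*^{-\alpha}=\Delta_*\lambda^2=\lambda^{2\alpha/(1+\alpha)}$.

For the upper bound in part 1, allow all pairs within distance $r_0$, the largest integer with $48k^{r_0}\le\Delta$. Apply Theorem 8 with $r=\min\{r_0,\lfloor\log_k\Delta_*\rfloor\}$. For part 2, take $r=\lfloor\log_k\Delta_*\rfloor$, or let $r\to\infty$ and use $s_r\le m$.

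For the lower bound in part 2, apply part 1 of Theorem 5 with $\Delta'=\min\{\Delta_*,cm/\log^2m\}$. The gap is at least $m\lambda^2\big(c\Delta'(\log\Delta')^{-6-\alpha}-C\big)$. The first term dominates because $C_0$ and $m$ are large. This also proves the lower bound in part 1 when $\Delta\ge\Delta_*$. When $\Delta<\Delta_*$, use part 2 of Theorem 5. Here $\psi(\Delta)\ge\psi(\Delta_*)$, which dominates $\lambda^2$ for the same reason. ∎

**Corollary 10** (Phase transition). *Let $a=\min\{1,1/\alpha\}$ and $0<\omega<a$. Let $m\to\infty$ under Assumption 1, with $\delta=1/m$ and $\lambda^2=C_0\tau$.*

1. *If $n\ge m^{1+a+\omega}$, every model in the class has a super-structure with $d_{\max}\le m^{a+\omega}$ for which the largest gap of a CW minimum tends to zero in probability.*
2. *If $n\le m^{1+a-\omega}$, or if $d_{\max}\le m^{a-\omega}$, there are models in the class on which this largest gap tends to infinity in probability, however the super-structure is chosen.*

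**Proof.** For part 1, apply Theorem 8 with $k^r\asymp m^{a+\omega/2}$ if $\alpha>1$, and use the complete graph if $\alpha\le1$. For part 2, note that $a\le1$ and $a\alpha\le1$. In either case, the relevant rate in Corollary 9 is at least a positive power of $m$. ∎

The transition occurs at $\kappa=\big((\sqrt k+1)/(\sqrt k-1)\big)^2$. For $k=2$, our network has in-degree 2 and moral degree 5, and the critical value is just below 34. Even for such networks, asymptotic optimality needs $m^{2-o(1)}$ samples and a super-structure of degree $m^{1-o(1)}$ once $\kappa\ge34$.

## 5. The Recommended Ordering and Initialization

Theorem 5 uses an unfavorable starting point, which the guarantee of Xu et al. permits. In practice, they start from the identity matrix and use the *top-down* ordering of Chen et al. (2019). This ordering repeatedly appends the node with the smallest sample variance conditional on the nodes already chosen. These choices do not remove the lower bound.

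**Theorem 11.** *Let $2\le\Delta\le cm/\log^2m$. There is a model in $\mathcal M_m(k,\kappa)$, faithful to its DAG, with the following property. Let $n\to\infty$ and $\lambda\to0$. With probability tending to one, for every super-structure with $d_{\max}\le\Delta$, the output of CD with the identity initialization and the top-down ordering has gap at least $cm\,\psi(\Delta)$.*

The proof, given in Appendix B, uses a small perturbation of model (3). The arms of that model resemble two equal-variance networks directed inward, so the top-down rule orders them inward. The true DAG has unequal noise variances. There is thus no conflict with the ordering theorem of Xu et al., which assumes nearly equal variances.

## 6. Discussion

For each growth rate $k\ge2$ and condition number $\kappa>1$, we have determined the worst-case gap of coordinate descent up to logarithmic factors. In the worst case, no super-structure improves on a power of the moral graph by more than these factors.

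Lemma 7 allows arbitrary changes within a column. Hence block updates of one column, and even exact selection of one node's parents, do not escape the trap. Enlarging the super-structure during the run does not escape it either. A method that avoids the bound must at some point worsen the score of an individual node.

Three questions remain. We have not optimized the logarithmic factors. Theorem 11 is a large-sample statement, and we do not know whether the finite-sample rate in Corollary 9 is also attained from the identity initialization. Finally, it would be interesting to know whether a uniformly random input ordering has the same exponent.

## Appendix A. Proof of Lemma 6

Let $M=\Sigma^{\star-1/2}\hat\Sigma\,\Sigma^{\star-1/2}-I$. We use two standard inequalities (Vershynin, 2018, Theorems 4.6.1 and 2.8.2). For a fixed set $U$, a fixed symmetric matrix $A$, and $x>0$, each of the following holds with probability at least $1-2e^{-x}$:
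$$\|(\hat\Sigma-\Sigma^\star)_{UU}\|\lesssim\sqrt{\frac{|U|+x}n}+\frac{|U|+x}n,\qquad|\operatorname{tr}(AM)|\lesssim\|A\|_F\sqrt{\frac xn}+\|A\|\frac xn.\tag{10}$$

**Part 1.** Apply the first inequality to $V$ with $x=\log(6/\delta)$, and to every nonempty $U$ with $x=6|U|\log(m/\delta)$. The total failure probability is at most $2\delta/3$. This gives the bound for the whole matrix, and the bound for $U$ when $|U|\tau\le1$. When $|U|\tau>1$, the bound for the whole matrix suffices.

**Part 2.** Let $\Gamma_D$ minimize the population version of $L_n$ over feasible matrices with edges in $D$. Put $A=\Sigma^{\star1/2}\Gamma_D\Gamma_D^\top\Sigma^{\star1/2}-I$, with eigenvalues $a_i>-1$. Then
$$K(D)=\sum_i\big(a_i-\log(1+a_i)\big)\ge\tfrac14\sum_i\min\{a_i^2,|a_i|\},$$
and $L_n(\Gamma_D)-L_n(\Gamma^\star)=K(D)+\operatorname{tr}(AM)$.

Split $A=A'+A''$ according to whether $a_i\le1$ or $a_i>1$. The nuclear norm of $A''$ is at most $4K(D)$. Thus part 1 gives $|\operatorname{tr}(A''M)|\le K(D)/4$ for large $C_0$.

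We also have $\|A'\|\le1$ and $\|A'\|_F^2\le4K(D)$. Apply (10) with $x=6(1+|D|)\log(m/\delta)$. There are at most $m^{2s}$ DAGs with $s$ edges. With failure probability at most $\delta/3$, all $D$ therefore satisfy
$$|\operatorname{tr}(A'M)|\le K(D)/4+C(1+|D|)\tau.$$

Finally, let $\gamma$ be column $v$ of $\Gamma_D$ and $U=\mathrm{pa}_D(v)\cup\{v\}$. Then $\gamma^\top\Sigma^\star\gamma=1$. The gradient of $L_n$ in the entries $U$ of this column is $2((\hat\Sigma-\Sigma^\star)\gamma)_U$, whose squared norm is $\lesssim|U|\tau$. By strong convexity, $L_n(\Gamma_D)$ exceeds the minimum of $L_n$ on $D$ by at most $C(m+|D|)\tau$. Adding these errors and using $\tau\le\lambda^2/C_0$ completes the proof. ∎

## Appendix B. Proof of Theorem 11

**Step 1: choice of the model.** Start with the model used for Theorem 5. Regard its edge weights and noise variances as a point of the connected set $\mathbb R^{E^\star}\times(0,\infty)^m$.

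For a covariance $\Sigma$ and a node $v$, consider three operations on a column $\gamma$: minimizing over $\gamma_v$, assigning the value (1) to an off-diagonal entry, and setting an off-diagonal entry to zero. Each uses $\Sigma$ in place of $\hat\Sigma$. Fix a finite sequence $\sigma$ of operations and an edge $(u,v)\in D_0$. Let $\phi_{\sigma,u,v}(\Sigma)$ be the value (1) for entry $u$ after applying $\sigma$ to $e_v$.

The diagonal update is $\big(-p+\sqrt{p^2+4\Sigma_{vv}}\big)/(2\Sigma_{vv})>0$, where $p=\sum_{w\ne v}\Sigma_{vw}\gamma_w$. Hence $\phi_{\sigma,u,v}$ is real analytic in $\Sigma$, and so in the parameters.

This function of the parameters is not identically zero. Indeed, suppose the only nonzero weight is on the true edge between $u$ and $v$. Then all entries other than $\gamma_u$ and $\gamma_v$ remain zero, and $\phi_{\sigma,u,v}=-\Sigma_{uv}\gamma_v/\Sigma_{uu}\ne0$.

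Thus, for almost every parameter, none of these countably many functions vanishes. Almost every parameter is also faithful (Spirtes et al., 1993, Theorem 3.2). Choose such a parameter close enough to the original one that the following hold:

- the spectrum of its precision matrix lies in $I_q$, which is possible by Proposition 3;
- its covariance satisfies (6) strictly;
- the bound (8) holds with half its constant.

The last requirement is possible because there are finitely many DAGs and each $K(D)$ is continuous in the parameters. This model lies in $\mathcal M_m(k,\kappa)$, and (6) holds with probability tending to one.

**Step 2: the ordering.** Suppose the nodes chosen so far form an ancestral set of $D_0$. By (6), a remaining node whose parents in $D_0$ have all been chosen has conditional sample variance at most $1+\theta/8$. By (7), every other remaining node has conditional sample variance at least $1+3\theta/4$. By induction, the top-down ordering is topological for $D_0$.

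**Step 3: the first $T$ loops.** Fix an integer $T$, to be chosen in terms of $m,k,\kappa$ only. A loop makes at most $2m^4$ single-entry updates, including those in spacer steps. Only finitely many sequences $\sigma$ can therefore occur in $T$ loops, whatever the super-structure. By continuity, with probability tending to one, $\hat\Sigma_{uu}\phi_{\sigma,u,v}(\hat\Sigma)^2>\lambda^2$ for all of them and all $(u,v)\in D_0$.

In the first loop, when row $u$ is visited, each child $v$ of $u$ in $D_0$ has no outgoing edges, because its row has not yet been visited. The edge $(u,v)$ closes no cycle, so it is added. No update in the first $T$ loops sets it to zero. Hence $D(\Gamma)\supseteq D_0$ from the end of loop 1 through loop $T$.

**Step 4: entering the trap.** In this step, $O_m$ hides constants that may also depend on $m$. We have $f_v\le f_v(e_v)=\hat\Sigma_{vv}$ throughout the run. The columns therefore stay bounded, with diagonal entries bounded away from zero. On this region, the gradient of $L_n$ is Lipschitz and $f$ is bounded below. Some loop among the first $T$ thus decreases $f$ by only $O_m(1/T)$.

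Consider an off-diagonal update in that loop, from $x$ to $x'$, with unpenalized minimizer $\phi$. It decreases $f$ by at least $\hat\Sigma_{uu}(x-\phi)^2-\lambda^2$, and $|x'-\phi|\lesssim\lambda$. So $|x'-x|=O_m(T^{-1/2}+\lambda)$, and the partial derivative of $L_n$ in that entry is $O(\lambda)$ immediately afterwards. The same two conclusions hold for diagonal updates, by strong convexity.

Every entry that is nonzero at the end of the loop was updated during it. At that time, the gradient of $L_n$ is therefore $O_m(T^{-1/2}+\lambda)$ on the support of $\Gamma$. This support contains that of $\Gamma_0$. Comparing each column with the corresponding column of $\Gamma_0$ and using convexity gives
$$f_v(\Gamma_{\cdot v})\le1+\theta/8+O_m(T^{-1/2}+\lambda)\quad\text{for all }v.$$
For large $T$ and small $\lambda$, we obtain $\Gamma\in\mathcal T$. By Lemma 7, all later iterates remain in $\mathcal T$.

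**Step 5: conclusion.** Every iterate from the end of the first loop onward contains $D_0$. The output, whether it is one of these iterates or a limit point, therefore has an inward support $D\subseteq E_{\rm super}$, and $|D|\le m\Delta$. Its gap is at least $\hat K(D)-\lambda^2|E^\star|$. Uniformly over the finitely many DAGs, this converges in probability to $K(D)$. The result follows from (8). ∎

## References

B. Aragam and Q. Zhou. Concave penalized estimation of sparse Gaussian Bayesian networks. *Journal of Machine Learning Research*, 16:2273–2328, 2015.

M. Benzi and M. Tůma. Orderings for factorized sparse approximate inverse preconditioners. *SIAM Journal on Scientific Computing*, 21(5):1851–1868, 2000.

W. Chen, M. Drton, and Y. S. Wang. On causal discovery with an equal-variance assumption. *Biometrika*, 106(4):973–980, 2019.

S. Demko, W. F. Moss, and P. W. Smith. Decay rates for inverses of band matrices. *Mathematics of Computation*, 43:491–499, 1984.

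F. Fu and Q. Zhou. Learning sparse causal Gaussian networks with experimental intervention: Regularization and coordinate descent. *Journal of the American Statistical Association*, 108:288–300, 2013.

M. Gao, W. M. Tai, and B. Aragam. Optimal estimation of Gaussian DAG models. arXiv:2201.10548, 2022.

H. Hazimeh and R. Mazumder. Fast best subset selection: Coordinate descent and local combinatorial optimization algorithms. *Operations Research*, 68(5):1517–1537, 2020.

P. Nandy, A. Hauser, and M. H. Maathuis. High-dimensional consistency in score-based and hybrid structure learning. *Annals of Statistics*, 46(6A):3151–3183, 2018.

G. Raskutti and C. Uhler. Learning directed acyclic graph models based on sparsest permutations. *Stat*, 7(1):e183, 2018.

D. J. Rose, R. E. Tarjan, and G. S. Lueker. Algorithmic aspects of vertex elimination on graphs. *SIAM Journal on Computing*, 5(2):266–283, 1976.

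F. Schäfer, M. Katzfuss, and H. Owhadi. Sparse Cholesky factorization by Kullback–Leibler minimization. *SIAM Journal on Scientific Computing*, 43(3):A2019–A2046, 2021.

D. Shin, B. Kang, I. Lee, and G. Park. Hold-out scoring for efficient Gaussian DAG learning. arXiv:2610.02785, 2026.

P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*. Springer, 1993.

S. van de Geer and P. Bühlmann. $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. *Annals of Statistics*, 41(2):536–567, 2013.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

T. Xu, S. Küçükyavuz, A. Shojaie, and A. Taeb. An asymptotically optimal coordinate descent algorithm for learning Bayesian networks from Gaussian models. *Journal of Machine Learning Research*, 26(250):1–30, 2025. arXiv:2408.11977.

C.-H. Zhang and T. Zhang. A general theory of concave regularization for high-dimensional sparse estimation problems. *Statistical Science*, 27(4):576–593, 2012.

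Y. Zhang, M. J. Wainwright, and M. I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electronic Journal of Statistics*, 11(1):752–799, 2017.

Q. Zhou and H. Chang. Complexity analysis of Bayesian learning of high-dimensional DAG models and their equivalence classes. *Annals of Statistics*, 51(3):1058–1085, 2023.
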